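\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newcommand{\x}{\mathbf x}
\newcommand{\m}{\mathbf m}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Error bounds for joint approximation of many functions\\ with deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a ReLU network must be to approximate $k$ unrelated functions from the unit ball of $\mathcal W^{n,\infty}([0,1]^d)$, each evaluated at its own argument. One function costs $\Theta(\epsilon^{-d/(2n)})$ weights, and the standard construction pays this price $k$ times. We prove that the true cost is
$\Theta(\sqrt k\,\epsilon^{-d/(2n)}+k\ln(1/\epsilon))$
for all $k$, if the error may exceed $\epsilon$ on a set of arbitrarily small measure. The size of the network does not depend on this measure. For networks without skip connections the same law holds up to logarithms, whereas uniform approximation on the whole cube costs a factor of nearly $k$.
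\end{abstract}

\section{Introduction}

The complexity of approximating one smooth function by a ReLU network is now well understood. Let $F_{d,n}$ be the unit ball of $\mathcal W^{n,\infty}([0,1]^d)$. Yarotsky \cite{Y17} showed that error $\epsilon$ on $F_{d,n}$ can be reached with $O(\epsilon^{-d/n}\ln(1/\epsilon))$ weights and that $c\epsilon^{-d/(2n)}$ weights are necessary. The lower bound turned out to be the correct order \cite{Y18,YZ,Siegel}. See \cite{LSYZ,Nagler} for the dependence on width and depth.

Much less is known about several functions at once. In \cite[Section 4.3]{Y17}, complexity is shown to be subadditive by placing networks side by side. Bounds for additive and compositional models likewise give each component its own subnetwork \cite{MP,SH,NL}. For the map
\begin{equation}\label{eq:map}
(\x_1,\ldots,\x_k)\mapsto\big(f_1(\x_1),\ldots,f_k(\x_k)\big),\qquad f_i\in F_{d,n},
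\end{equation}
this gives $O(k\epsilon^{-d/(2n)})$ weights, which is the best bound we know of in the literature. On the other hand, the ``cache'' of \cite[Section 3.3]{Y17} saves weights by letting many intervals use one subnetwork. This works because an input lies in only one interval. In \eqref{eq:map}, all $k$ values are needed at the same time, the arguments are independent, and the functions have nothing in common. One might therefore expect that nothing can be shared.

We show that a great deal can be shared: the cost of \eqref{eq:map} grows as $\sqrt k$. Once $k\ge\epsilon^{-d/n}$, an arbitrary function from $F_{d,n}$ costs only $O(\ln(1/\epsilon))$ weights on average, the same as the function $x^2$ in \cite[Proposition 2]{Y17}.

Section \ref{sec:model} fixes the model. Section \ref{sec:upper} contains the upper bounds.
\begin{itemize}
\item In Subsection \ref{sec:memory} we store $k$ tables in the same weights so that all of them can be read at once, at different addresses (Proposition \ref{th:memory}). This is the main construction.
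\item In Subsection \ref{sec:joint} we approximate \eqref{eq:map} with $O(\sqrt k\,\epsilon^{-d/(2n)}+k\ln(1/\epsilon))$ weights, outside a set that is as small as we wish for any given measure (Theorem \ref{th:upper}). If units are counted instead of weights, $\sqrt k$ becomes roughly $k^{1/3}$.
\item In Subsection \ref{sec:cons} we obtain the same bound for additive functions in $L^2$ (Corollary \ref{th:additive}), and for the uniform error on sets of bounded dimension (Theorem \ref{th:lowdim}).
\end{itemize}
Section \ref{sec:lower} contains the lower bounds. They allow arbitrary real weights and architectures that depend on the functions.
\begin{itemize}
\item In Subsection \ref{sec:opt} we show that the weight bound of Theorem \ref{th:upper} is optimal up to a constant, for every $k$ and all small $\epsilon$ (Theorem \ref{th:lower}).
\item In Subsection \ref{sec:layered} we show that, without skip connections, the exceptional set is indispensable. Uniform approximation on the whole cube then requires $k\epsilon^{-d/(2n)}$ weights, up to a logarithm (Theorem \ref{th:layered}).
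\end{itemize}

The closest earlier phenomenon is Uhlig's mass production theorem \cite{Uhlig}, which evaluates \emph{one} Boolean function on many inputs at little extra cost. For unrelated Boolean functions, counting excludes savings beyond logarithmic factors. Our saving depends on the weights being real numbers. It also differs from computation in superposition \cite{AS}, which needs few features to be active at a time, and from the savings due to a representation shared by the targets \cite{DPG}.

Several ingredients are known. Digit extraction comes from \cite{BMM} and was brought to approximation theory in \cite{Y18}. Our local coding of a smooth function follows \cite{KT,YZ}. Routing by sorting is standard in parallel computing \cite{NS}. Placing data in the values of a polynomial at roots of unity is the packing method of homomorphic encryption \cite{SV,CKKS}. The new step is to combine this packing with evaluation at a large integer (Kronecker substitution), so that one digit extraction answers $k$ independent queries.

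\section{The ReLU network model}\label{sec:model}

We use the model of \cite{Y17}, with several outputs. A hidden unit applies $\sigma(x)=\max(0,x)$ to an affine combination of units from earlier layers. An output unit computes an affine combination. The number of \emph{weights} is the number of connections plus one bias for each hidden or output unit. By the number of \emph{units} we mean the number of hidden units. An \emph{architecture} is a network whose weights have not been assigned. A network is \emph{layered} if it has no skip connections, that is, if every connection joins consecutive layers.

The set $F_{d,n}$ consists of the functions on $[0,1]^d$ whose weak derivatives of orders $0,\ldots,n$ are bounded by 1 in absolute value. The positive integers $d,n$ are fixed. Positive constants $c,c_0,\ldots$ and the constants in $O(\cdot)$ depend only on $d,n$, and never on $k$.

Write $\x=(\x_1,\ldots,\x_k)\in[0,1]^{kd}$, where $\x_i=(x_{i,1},\ldots,x_{i,d})$. Given a Borel probability measure $\mu$ on this cube, we call a network $\Phi$ an \emph{$(\epsilon,\delta)$-approximation} of $(f_1,\ldots,f_k)$ if
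$$\mu\big\{\x:\ \max_i|\Phi_i(\x)-f_i(\x_i)|>\epsilon\big\}\le\delta.$$

Since $v=\sigma(v)-\sigma(-v)$, we may use linear hidden units at the price of a constant factor. In a layered network, carrying a value forward costs $O(1)$ weights per layer. Complex numbers are stored as pairs of reals, so multiplication by a complex constant is a linear operation. For $t\in\mathbb Z$, $\beta\in\{0,1\}$ and $|v|\le B$ we have
\begin{equation}\label{eq:gates}
\one(t\ge1)=\sigma(t)-\sigma(t-1),\qquad \beta v=\sigma\big(v+B(2\beta-1)\big)-B\beta .
\end{equation}
Thus comparing two integers, or multiplying a bounded number by a bit, takes $O(1)$ weights.

A \emph{narrow network of length $\ell$} is a layered network with $O(\ell)$ layers of $O(1)$ units each. A product of at most $n$ numbers from $[-1,1]$ can be computed with error $2^{-\ell}$ by such a network. This is the construction of \cite[Propositions 2 and 3]{Y17}, in which a squaring needs to keep only the current sawtooth function and a running sum.

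\begin{lemma}\label{th:digits}
\leavevmode
\begin{itemize}
\item[a)] Let $\tau\in(0,1)$. A narrow network of length $\ell$ can produce the binary digits of $\lfloor y\rfloor$ one after another, for every $y\in[0,2^\ell)$ with fractional part at most $1-\tau$. Its architecture does not depend on $\tau$.
\item[b)] Let $K$ be a power of two. The $K$ digits in base $2^\ell$ of an integer $y\in[0,2^{K\ell})$ can be computed with $O(K\ell)$ weights, and by a layered network with $O(K\ell\ln2K)$ weights.
\end{itemize}
\end{lemma}
\begin{proof}
a) For $s=\ell-1,\ldots,0$, compute
$$\beta_s=\sigma\Big(\frac{y-2^s}{\tau}+1\Big)-\sigma\Big(\frac{y-2^s}{\tau}\Big)$$
and replace $y$ by $y-2^s\beta_s$. By induction the fractional part of $y$ does not change. Hence $y-2^s\notin(-\tau,0)$ and $\beta_s=\one(y\ge2^s)$. Note that the network stays narrow if it also accumulates $O(1)$ linear combinations of the digits.

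b) With skip connections, apply a) and take linear combinations of the binary digits. In the layered case, use a) to split $y$ into its upper and lower halves, then split both halves in parallel, and so on. Each of the $\log_2K$ rounds has $O(K\ell)$ weights.
\end{proof}

We write $[R]=\{0,\ldots,R-1\}$.

\begin{lemma}\label{th:route}
Fix $R$ and $B$. There is a network that receives pairs $(t_i,v_i)\in[R]\times[-B,B]$, $i=1,\ldots,p$, and keys $s_1,\ldots,s_q\in[R]$, and returns the $q$ sums $\sum_{i:\,t_i=s_j}v_i$. With $h=\min(p,q)$, it has $O((p+q)\ln2h)$ weights. A layered version has $O((p+q)\ln^22h)$ weights.
\end{lemma}
\begin{proof}
Cut the longer of the two lists into pieces of length at most $h$ and treat the pieces in parallel. If the list of pairs was cut, add the results. This reduces the claim to the case $p,q\le h$.

Form the items $(2t_i,v_i)$ and $(2s_j\pm1,0)$. Sort them by their first entries, using a sorting network with $O(\ln2h)$ rounds of disjoint comparators \cite{AKS}. By \eqref{eq:gates}, a comparator can compute its exchange bit and exchange two items with $O(1)$ weights. Compute the prefix sums of the second entries by repeated doubling, in $O(\ln2h)$ rounds. Then send the prefix sums back through the comparators in reverse order, using the same exchange bits.

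The item $(2s_j+1,0)$ receives $\sum_{t_i\le s_j}v_i$, and the item $(2s_j-1,0)$ receives $\sum_{t_i<s_j}v_i$. Ties do not matter, because items with odd first entry carry the value zero. The difference of the two sums is the required output.

The network has $O(h\ln2h)$ weights and $O(\ln2h)$ layers. Carrying all its values through all its layers gives the layered bound.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Simultaneous access to many tables}\label{sec:memory}

A table of $R^2$ entries with $b$ bits each can be stored in $R^2$ weights. The next proposition stores $k$ such tables in $O(R^2)$ weights. Reading one entry from each table then costs only as much as the number of bits returned.

\begin{prop}\label{th:memory}
Let $k,R,b$ be positive integers with $k\le2^b$. There is an architecture with $O(R^2+kb)$ weights and $O(R\ln2k+kb)$ units that, for any tables $z_1,\ldots,z_k:[R]^2\to[2^b]$, can implement the map
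$$(r_i,s_i)_{i=1}^k\mapsto\big(z_i(r_i,s_i)\big)_{i=1}^k,\qquad r_i,s_i\in[R].$$
There is also a layered architecture for this task with $O(R^2+kb\ln2k)$ weights. Within this bound, it can pass $k$ further inputs from $[2^b]$ to its output unchanged.
\end{prop}
\begin{proof}
The idea is to give each table its own frequency. A weight holds a superposition of $k$ entries, one from each table. The $i$-th query multiplies the weight it needs by a filter that suppresses all frequencies except the $i$-th. The $k$ filtered weights can then be added without loss, and only their sum has to be decoded.

\emph{Encoding.} Let $K$ be the power of two with $k\le K<2k$, and let $\omega$ be a primitive complex $K$-th root of unity. The polynomials
$$L_i(X)=\frac1K\sum_{l=0}^{K-1}\omega^{-il}X^l$$
satisfy $L_i(\omega^j)=\one(i=j)$ for $1\le i,j\le k$. Set $A=2^{b+5}K^3$. Define $E_i$ and $P_{r,s}$ by rounding each coefficient of
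$$AL_i\qquad\text{and}\qquad A\sum_{i=1}^kz_i(r,s)L_i,$$
respectively, to a nearest Gaussian integer. Each of the $K$ coefficients moves by less than 1, so
\begin{equation}\label{eq:round}
|E_i(\omega^j)-A\one(i=j)|\le K,\qquad |P_{r,s}(\omega^j)-Az_j(r,s)|\le K .
\end{equation}
Given the addresses, consider the polynomial
$$Q=\sum_{i=1}^k\sum_{i'=1}^kE_i\,E_{i'}\,P_{r_i,s_{i'}}.$$
Its coefficients $q_l$ are Gaussian integers, and its degree is less than $4K$. We need two estimates for it.

First, evaluate one summand at $\omega^j$ and expand the product using \eqref{eq:round}. The main term is $A^3z_j(r_j,s_j)$ if $i=i'=j$, and is zero otherwise. Since $K\le A$, each of the seven other terms is at most $2^bA^2K$ in absolute value. There are at most $K^2$ summands, so
\begin{equation}\label{eq:values}
\big|A^{-3}Q(\omega^j)-z_j(r_j,s_j)\big|\le\frac{7\cdot2^bK^3}{A}<\frac14,\qquad j=1,\ldots,k.
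\end{equation}

Second, let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients. This norm is submultiplicative. From $\|L_i\|_1=1$ we get $\|E_i\|_1\le2A$ and $\|P_{r,s}\|_1\le2AK2^b$. Hence
\begin{equation}\label{eq:coeffs}
\|Q\|_1\le8\cdot2^bK^3A^3=\frac{X_0}{4},\qquad\text{where } X_0=A^4 .
\end{equation}
Note that $X_0=2^\ell$ with an integer $\ell=O(b)$, because $K<2^{b+1}$.

\emph{The network.} The computation has six stages.
\begin{enumerate}
\item Compute $a_r=\sum_{i:\,r_i=r}E_i(X_0)$ for all $r\in[R]$, by Lemma \ref{th:route}. The numbers $E_i(X_0)$ are constants.
\item Compute $y_s=\sum_rP_{r,s}(X_0)a_r$ for all $s\in[R]$. This is one linear layer. Its weights $P_{r,s}(X_0)$ hold all the tables.
\item Fetch $y_{s_1},\ldots,y_{s_k}$ by applying Lemma \ref{th:route} to the pairs $(s,y_s)$. Form
$$\sum_{i'=1}^kE_{i'}(X_0)\,y_{s_{i'}}=Q(X_0).$$
\item Add $\frac{X_0}{2}\sum_{l<4K}X_0^l$ to $\operatorname{Re}Q(X_0)$. By \eqref{eq:coeffs}, the digits of the result in base $X_0$ are $\operatorname{Re}q_l+X_0/2$. Extract them by Lemma \ref{th:digits}b), and do the same for the imaginary part.
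\item Reduce $Q$ modulo $X^K-1$ and compute all the values $Q(\omega^j)$ by the fast Fourier transform. This takes $O(\ln2K)$ linear layers with $O(K)$ weights each.
\item By \eqref{eq:values}, the number $A^{-3}\operatorname{Re}Q(\omega^j)+\frac14$ has integer part $z_j(r_j,s_j)$ and fractional part less than $\frac12$. Recover the integer part by Lemma \ref{th:digits}a).
\end{enumerate}
There are finitely many tables and addresses, so a bound $B$ as required in Lemma \ref{th:route} exists.

\emph{Complexity.} Put $h=\min(R,k)$. Stages 1 and 3 have $O((R+k)\ln2h)$ weights. Stage 2 has $O(R^2)$ weights and $O(R)$ units. Stages 4--6 have $O(kb)$ weights, since $\ln2k=O(b)$. This gives the first two bounds.

In the layered version, stages 1 and 3 have $O((R+k)\ln^22h)=O(R^2+kb\ln2k)$ weights, including the cost of carrying the $s_i$ to stage 3. Stage 4 has $O(kb\ln2k)$ weights, and the other stages are unchanged. The $k$ further inputs are combined at the start into one integer, as its digits in base $X_0$. We carry this single number to stage 4 and split it in parallel with the two parts of $Q(X_0)$. Carrying its digits through stages 5 and 6 costs $O(kb)$.
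\end{proof}

\subsection{Joint approximation of smooth functions}\label{sec:joint}

\begin{theor}\label{th:upper}
Let $k\ge1$ and $\epsilon\in(0,\frac12)$. For each of the three bounds below there is an architecture that satisfies it and has the following property. For all $f_1,\ldots,f_k\in F_{d,n}$, every $\mu$ and every $\delta>0$, some assignment of weights gives an $(\epsilon,\delta)$-approximation of $(f_1,\ldots,f_k)$ with outputs in $[-1,1]$.
\begin{itemize}
\item[a)] The number of weights is $O\big(\sqrt k\,\epsilon^{-d/(2n)}+k\ln(1/\epsilon)\big)$.
\item[b)] The number of units is $O\big((k\ln^22k)^{1/3}\epsilon^{-d/(3n)}+k\ln(1/\epsilon)\big)$.
\item[c)] The architecture is layered and has $O\big(\sqrt{k\ln2k}\,\epsilon^{-d/(2n)}+k\ln^2(1/\epsilon)\big)$ weights.
\end{itemize}
\end{theor}

Since the architecture does not depend on $\mu$ or $\delta$, the same bounds hold for the error in $L^p(\mu)$, $p<\infty$. They also hold for the uniform error on any finite set, such as the set of all inputs in a given floating-point format.

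\begin{proof}
We cut $[0,1)^d$ into blocks, describe each function on each block by a short record, and keep the records in the tables of Proposition \ref{th:memory}.

Let $\nu\ge1$ and $0\le\lambda\le\nu$ be integers, to be chosen later, and put
$$N=2^\nu,\qquad H=N^d,\qquad V=2^{\lambda d}.$$
Divide $[0,1)^d$ into $H$ half-open cubic \emph{cells} of side $1/N$, and group them into $H/V$ cubic \emph{blocks} of $V$ cells. Let $\Gamma=N^{-n}[N^n]^d$. Each coordinate of a point $\mathbf u\in\Gamma$ has $n\nu$ binary digits. The first $\nu-\lambda$ digits of the coordinates determine the block of $\mathbf u$. We concatenate the other digits into one integer $\pi(\mathbf u)<2^{dn\nu}$.

\begin{lemma}\label{th:record}
There are an integer $b$ with $dn\nu\le b=O(V+\nu)$ and a narrow network $\mathcal D$ of length $b$ with the following property. For every $f\in F_{d,n}$ and every block there is a record $z\in[2^b]$ such that
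$$|\mathcal D(z,\pi(\mathbf u))-f(\mathbf u)|=O(N^{-n})$$
for all $\mathbf u\in\Gamma$ in this block.
\end{lemma}
\begin{proof}
For the cell with lower corner $\m/N$, put
$$J(\m)=\Big(N^{n-|\alpha|}\frac{D^\alpha f(\m/N)}{\alpha!}\Big)_{|\alpha|<n},\qquad \widehat J(\m)=\lfloor J(\m)\rfloor,$$
where rounding is componentwise. The entries of $\widehat J(\m)$ lie in $[-N^n,N^n]$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
f\Big(\frac{\m+\mathbf v}{N}\Big)=\sum_{|\alpha|<n}N^{-n}\widehat J_\alpha(\m)\mathbf v^\alpha+O(N^{-n}),\qquad \mathbf v\in[0,1]^d .
\end{equation}
Let $\mathbf e$ be a coordinate unit vector or its negative. Let $S_{\mathbf e}$ be the integer matrix that takes the coefficients of a polynomial $p(\mathbf v)$ of degree less than $n$ to those of $p(\mathbf v+\mathbf e)$. Taylor's formula for each $D^\alpha f$ shows that $\|J(\m+\mathbf e)-S_{\mathbf e}J(\m)\|_\infty\le1$. Therefore
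\begin{equation}\label{eq:incr}
\widehat J(\m+\mathbf e)-S_{\mathbf e}\widehat J(\m)
\end{equation}
is an integer vector with entries $O(1)$.

List the cells of a block as $\m_1,\ldots,\m_V$ so that consecutive cells share a face. Use the same order in all blocks. The record consists of $\widehat J(\m_1)$ followed by the $V-1$ increments \eqref{eq:incr}. Each entry is shifted by a constant to make it nonnegative and is written in a field of fixed length. This takes $O(\nu+V)$ bits.

The network first applies Lemma \ref{th:digits}a) to $\pi(\mathbf u)$. It obtains the position, within the block, of the cell $\m$ containing $\mathbf u$, and the vector $\mathbf v=N\mathbf u-\m$. It then reads the record and computes $\widehat J(\m_1),\ldots,\widehat J(\m_V)$ in turn, keeping only the current vector. At step $j$ it adds $\one(\m=\m_j)\widehat J(\m_j)$ to an accumulator, using \eqref{eq:gates}. At the end the accumulator holds $\widehat J(\m)$. Each term of the sum in \eqref{eq:taylor} is a product of at most $n$ numbers from $[-1,1]$. A narrow network of length $\nu$ evaluates this sum with error $O(N^{-n})$.
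\end{proof}

Given $\theta\in[0,1)$, we round each input coordinate $x$ to
$$\widehat x=N^{-n}\lfloor(N^n-1)x+\theta\rfloor .$$
Then $\widehat\x_i\in\Gamma$ and $|\widehat x-x|\le2N^{-n}$, so $|f_i(\widehat\x_i)-f_i(\x_i)|\le2dN^{-n}$. Lemma \ref{th:digits}a) computes the digits of all the $\widehat\x_i$ on the set
\begin{equation}\label{eq:good}
G_{\theta,\tau}=\big\{\x:\ \text{every }(N^n-1)x_{i,l}+\theta\text{ has fractional part at most }1-\tau\big\}.
\end{equation}
The $\mu$-measure of its complement, averaged over $\theta$, is at most $kd\tau$. So we can choose $\tau$ and $\theta$ with $\mu(G_{\theta,\tau})\ge1-\delta$. This choice affects only the values of the weights.

Suppose first that $k\le H$, so that $k\le2^b$. Split the $d(\nu-\lambda)$ digits that determine the block of $\widehat\x_i$ into two addresses $r_i,s_i\in[R]$, where
$$R=2^{\lceil d(\nu-\lambda)/2\rceil},\qquad R^2\le2H/V.$$
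Let the table $z_i$ contain the records of $f_i$. The network computes $r_i,s_i,\pi(\widehat\x_i)$ by $k$ narrow subnetworks and obtains the $k$ records by Proposition \ref{th:memory}. It then applies $k$ copies of $\mathcal D$ and clips the outputs to $[-1,1]$. In the layered case, the numbers $\pi(\widehat\x_i)$ are the further inputs of Proposition \ref{th:memory}.

On $G_{\theta,\tau}$ every output has error at most $c_0N^{-n}$. Take the least $\nu\ge1$ with $c_0N^{-n}\le\epsilon$. Then $H=O(\epsilon^{-d/n})$ and $\nu=O(\ln(1/\epsilon))$. Up to constant factors, the three complexities are given by the middle column below.
$$
\begin{array}{c|c|c}
&\text{complexity}&V_*\\ \hline
\text{a)}&H/V+k(V+\nu)&(H/k)^{1/2}\\[2pt]
\text{b)}&\sqrt{H/V}\,\ln2k+k(V+\nu)&(Hk^{-2}\ln^22k)^{1/3}\\[2pt]
\text{c)}&H/V+k(V+\nu)\ln2k&\big(H/(k\ln2k)\big)^{1/2}
\end{array}
$$
In each case $V_*\le H$, so we can choose $\lambda$ with $V$ within a factor $2^d$ of $\max(1,V_*)$. Since $\ln2k=O(\nu)$, substitution gives the three bounds.

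If $k>H$, divide the functions into $\lceil k/H\rceil$ groups of size $H$. Fill the last group by repeating a function together with its argument. Treat the groups in parallel, with the same $\theta$ and $\tau$. Each group costs $O(H\nu)$ in cases a), b) and $O(H\nu^2)$ in case c). The totals are $O(k\nu)$ and $O(k\nu^2)$.
\end{proof}

\subsection{Additive functions and low-dimensional sets}\label{sec:cons}

The saving is also present for networks with one output. Consider
\begin{equation}\label{eq:additive}
S(\x)=k^{-1/2}\sum_{i=1}^kf_i(\x_i),\qquad f_i\in F_{d,n}.
\end{equation}
The normalization keeps the variance of $S$ under Lebesgue measure at most 1.

\begin{corol}\label{th:additive}
Every function \eqref{eq:additive} can be approximated with error $\epsilon$ in $L^2([0,1]^{kd})$ within each of the bounds of Theorem \ref{th:upper}.
\end{corol}
\begin{proof}
Use the network constructed above for Lebesgue measure, accuracy $\epsilon/2$ and $\delta=\epsilon^2/(12k)$. The set \eqref{eq:good} is a product $G=\prod_iG_i$, and on this set $\Phi_i(\x)=g_i(\x_i)$ for some functions $g_i$. Put $e_i=(g_i-f_i)\one_{G_i}$ and $\bar e_i=\int e_i$. Let the network output $k^{-1/2}\sum_i(\Phi_i-\bar e_i)$.

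On $G$ the error is $k^{-1/2}\sum_i(e_i(\x_i)-\bar e_i)$. By independence, this function has squared norm at most $\epsilon^2/4$. Outside $G$ the error is at most $3\sqrt k$. The total squared error is thus at most $\epsilon^2/4+9k\delta=\epsilon^2$.
\end{proof}

The exceptional set can be removed by using several shifted grids, a device familiar from \cite{Y18,LSYZ,Siegel}. The number of grids is governed by the dimension of the set of inputs.

\begin{theor}\label{th:lowdim}
Let $\epsilon\in(0,\frac12)$, and let $\mathcal X\subset[0,1]^{kd}$ have upper box dimension less than an integer $D$. For any $f_1,\ldots,f_k\in F_{d,n}$, the map \eqref{eq:map} can be approximated with error $\epsilon$ in every output, at every point of $\mathcal X$, by a network with $O\big(D(\sqrt k\,\epsilon^{-d/(2n)}+k\ln(1/\epsilon))\big)$ weights.
\end{theor}

For example, $d=1$ and $D=3$ cover $k$ ridge functions on a square, with arbitrary directions and unrelated profiles.

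\begin{proof}
Let $\Phi^{(1)},\ldots,\Phi^{(D)}$ be the networks of Theorem \ref{th:upper}a) with shifts $\theta_1,\ldots,\theta_D$ and a common $\tau$. Put
$$\rho_j(\x)=\frac2\tau\sum_{i,l}\sigma\Big(2\tau-\operatorname{dist}\big((N^n-1)x_{i,l}+\theta_j,\mathbb Z\big)\Big),\qquad \Psi_i=\max_{j}\big(\Phi^{(j)}_i-\rho_j\big).$$
On $[0,N^n]$, the distance to $\mathbb Z$ is a sawtooth function with $2^{n\nu}$ teeth. It takes $O(\nu)$ weights \cite[Section 3.1]{Y17}. Hence $\Psi$ has the stated complexity.

On $G_{\theta_j,\tau}$ we have $\Phi_i^{(j)}-\rho_j\le f_i+\epsilon$. Outside this set $\rho_j\ge2$, so $\Phi_i^{(j)}-\rho_j\le-1\le f_i$. Thus $\Psi_i\le f_i+\epsilon$ everywhere. Also, $\Psi_i\ge f_i-\epsilon$ wherever some $\rho_j$ vanishes.

As $\tau\to0$, the set $\mathcal X$ can be covered by $o(\tau^{-D})$ cubes of side $\tau$. Choose the shifts independently and uniformly. The probability that $\rho_j$ fails to vanish identically on a given cube is at most $kd(N^n+3)\tau$. The expected number of cubes on which this happens for all $j$ therefore tends to zero. For small $\tau$, some choice of shifts leaves no such cube.
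\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Counting sign patterns}

A \emph{test} is a triple $(\x,i,t)$, and its outcome on a network $\Phi$ is $\one(\Phi_i(\x)>t)$. We use Warren's bound \cite{Warren} in the form given in \cite{GJ}: if $q\ge W$, then $q$ polynomials of degree at most $\Delta$ in $W$ real variables have at most $(8e\Delta q/W)^W$ sign vectors in $\{-1,0,1\}^q$. The next lemma is the standard argument of \cite{GJ,BMM,BHLM}. We include it to track the dependence on $k$ and to let the architecture vary.

\begin{lemma}\label{th:count}
Fix $m\ge1$ tests. Let $\Pi$ be the number of outcome vectors produced by networks with $kd$ inputs, at most $k$ outputs, at most $W$ weights, at most $U$ units and at most $L$ non-input layers. Then
\begin{align}
\ln\Pi&\le cW\big(U+\ln2k+\ln(2+m/W)\big),\label{eq:countU}\\
\ln\Pi&\le cWL\ln(2kmW).\label{eq:countL}
\end{align}
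\end{lemma}
\begin{proof}
We may assume $U,L\le W$. An architecture is specified by its numbers of hidden and output units and by a list of at most $W$ connections, each chosen in at most $(U+k)(U+kd)$ ways. The logarithm of the number of architectures is thus $O(W\ln(U+2k))$. Both bounds absorb this term, so we fix an architecture.

Choose a test and declare each hidden unit active or inactive. The arguments of all hidden units, and $\Phi_i(\x)-t$, then become polynomials of degree at most $U+1$ in the weights. In total we get at most $m2^U(U+1)$ polynomials. Their signs determine the true states of the units one after another, and hence the outcomes. Warren's bound gives \eqref{eq:countU}.

For \eqref{eq:countL}, partition the weight space layer by layer. Consider a set of weights on which the states of all earlier units are fixed for all tests. On it, the states in the next layer, or the outcomes, are determined by the signs of at most $mW$ polynomials of degree at most $L$. The set therefore splits into at most $(8eLm)^W$ parts. After $L$ layers there are at most $(8eLm)^{WL}$ parts.
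\end{proof}

As in \cite[Theorem 4]{Y17}, the hard functions will be sums of bumps. Put
$$\phi(\mathbf u)=\kappa\,(2u_1-1)\prod_{l=1}^d\big(u_l(1-u_l)\big)^{n+1}$$
on $[0,1]^d$, and $\phi=0$ elsewhere. Choose $\kappa>0$ so that $\phi\in F_{d,n}$. The function $\phi$ has mean zero and is nonzero almost everywhere on the cube. Fix $c_1>0$ such that $|\phi|>c_1$ on a set of measure at least $\frac9{10}$, and a point $\mathbf u_*$ with $\phi(\mathbf u_*)>c_1$. For an integer $T\ge1$ let $M=kT^d$, and for $z\in\{-1,1\}^M$ define
\begin{equation}\label{eq:bumps}
f_i^z(\mathbf u)=T^{-n}\sum_{\m\in[T]^d}z_{i,\m}\,\phi(T\mathbf u-\m),\qquad i=1,\ldots,k.
\end{equation}
These functions belong to $F_{d,n}$. Let $Z\subset\{-1,1\}^M$ be a maximal set with pairwise Hamming distances at least $M/4$. By Hoeffding's inequality, a ball of radius $M/4$ contains at most $e^{-M/8}2^M$ points. Hence $|Z|\ge e^{M/8}$.

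\begin{lemma}\label{th:separate}
Let $(\Phi^z)_{z\in Z}$ be networks with $kd$ inputs, at most $k$ outputs, at most $W$ weights and at most $U$ units. Suppose that there is a random test which distinguishes any two of them with probability at least $p=p(d,n)>0$. Then
$$M=O\big(W(U+\ln2k)\big)\qquad\text{and}\qquad W\ge c\sqrt M.$$
\end{lemma}
\begin{proof}
Take $m=\lceil2M/p\rceil$ independent tests. Since $4^M(1-p)^m<1$, some choice of them distinguishes all pairs. By \eqref{eq:countU},
$$M/8\le cW\big(U+\ln2k+\ln(2+m/W)\big).$$
The logarithm grows sublinearly, so $cW\ln(2+m/W)\le M/16+O(W)$. This proves the first claim. For the second, take $U=W$ and use $\ln2k\le2\sqrt M$.
\end{proof}

\subsection{Optimality of the square root}\label{sec:opt}

\begin{theor}\label{th:lower}
There are $c,\epsilon_0>0$, depending only on $d,n$, such that the following statements hold for all $k\ge1$ and $\epsilon\in(0,\epsilon_0)$.
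\begin{itemize}
\item[a)] Let $\mu$ be Lebesgue measure. If every tuple in $F_{d,n}^k$ has an $(\epsilon,\frac1{10})$-approximation with at most $W$ weights, then
$$W\ge c\big(\sqrt k\,\epsilon^{-d/(2n)}+k\ln(1/\epsilon)\big).$$
If every tuple has such an approximation with at most $U$ units, then
$$U\ge c\big(k^{1/3}\epsilon^{-d/(3n)}+k\ln(1/\epsilon)\big).$$
\item[b)] Some function \eqref{eq:additive} requires $c\sqrt k\,\epsilon^{-d/(2n)}$ weights for $L^2$ error $\epsilon$.
\item[c)] If $\mathcal X\subset[0,1]^{kd}$ projects onto each of the $k$ factors $[0,1]^d$, then some tuple requires $c\sqrt k\,\epsilon^{-d/(2n)}$ weights for uniform error $\epsilon$ on $\mathcal X$.
\end{itemize}
\end{theor}
\begin{proof}
a) We begin with the logarithmic term. Take $f_i(\x_i)=x_{i,1}^2/2$. A network with $U$ units coincides at each point with one of at most $2^U$ affine maps. We bound the volume of the set on which one affine map is $\epsilon$-accurate in all outputs.

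Fix the coordinates $x_{i,l}$ with $l>1$, and let $Y\subset[0,1]^k$ be the corresponding section of this set. Let $\Lambda$ be the linear part of the affine map on the section. If $\mathbf y$ and $\mathbf y+\mathbf h$ both lie in $Y$, then
$$|y_ih_i+h_i^2/2-(\Lambda\mathbf h)_i|\le2\epsilon,\qquad i=1,\ldots,k.$$
For a given $\mathbf h$, this confines each $y_i$ to an interval of length $\min(1,4\epsilon/|h_i|)\le2\sqrt{\epsilon/|h_i|}$. Therefore
$$|Y|^2=\int_{[-1,1]^k}|Y\cap(Y-\mathbf h)|\,d\mathbf h\le(8\sqrt\epsilon)^k .$$
It follows that $2^U(64\epsilon)^{k/4}\ge\frac9{10}$. For small $\epsilon_0$ this gives
\begin{equation}\label{eq:logterm}
U\ge ck\ln(1/\epsilon),
\end{equation}
and the same bound holds for the number of weights.

Now take $T=\lfloor(c_1/\epsilon)^{1/n}\rfloor$, so that $M\ge ck\epsilon^{-d/n}$. Let $\Phi^z$ approximate the tuple \eqref{eq:bumps}. Use the test $(\x,i,0)$ with $\x$ and $i$ independent and uniform. For distinct $z,z'\in Z$, the numbers $f_i^z(\x_i)$ and $f_i^{z'}(\x_i)$ have opposite signs and absolute values above $\epsilon$ with probability at least $\frac14\cdot\frac9{10}$. After removing the two exceptional sets, we see that the test distinguishes $\Phi^z$ from $\Phi^{z'}$ with probability at least $\frac1{40}$. Lemma \ref{th:separate} gives $W\ge c\sqrt M$. Together with \eqref{eq:logterm}, this is the bound for weights.

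If $U$ units suffice for all tuples, then $k=O(U)$ by \eqref{eq:logterm}. The networks then have at most $(U+k)(U+kd+1)=O(U^2)$ weights. Lemma \ref{th:separate} gives $M=O(U^3)$, and the bound for units follows.

b) Let $S^z$ be the function \eqref{eq:additive} formed from \eqref{eq:bumps}. Put
$$a=\|\phi\|_{L^2},\qquad p=a^4/100,\qquad T=\Big\lfloor\Big(\frac{a\sqrt p}{16\epsilon}\Big)^{1/n}\Big\rfloor.$$
For distinct $z,z'\in Z$, consider $\xi=T^n(S^z-S^{z'})$ at a uniform point $\x$. It equals $k^{-1/2}$ times a sum of $k$ independent centered variables bounded by 2, so $\mathbb E\xi^4\le48$. Since $z$ and $z'$ differ in at least $M/4$ places, $\mathbb E\xi^2\ge a^2$. The Paley--Zygmund inequality gives
$$\Pr(|\xi|\ge a/2)\ge\frac9{16}\cdot\frac{a^4}{48}\ge p.$$
Suppose that $\|\Phi^z-S^z\|_{L^2}\le\epsilon$ for all $z\in Z$. By Chebyshev's inequality, each of the events
$$T^n|\Phi^z-S^z|>a/8,\qquad T^n|\Phi^{z'}-S^{z'}|>a/8,\qquad T^n|S^z|>2/\sqrt p$$
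has probability at most $p/4$. So with probability at least $p/4$ we have both
$$T^n|\Phi^z-\Phi^{z'}|\ge a/4\qquad\text{and}\qquad T^n|\Phi^z|\le2/\sqrt p+a/8.$$
Put $B=2/\sqrt p+a$ and choose the threshold uniformly in $[-BT^{-n},BT^{-n}]$, independently of $\x$. The resulting test distinguishes the two networks with probability at least $pa/(32B)$. Apply Lemma \ref{th:separate}.

c) Take $T$ as in a). For each pair $(i,\m)$, choose $\x\in\mathcal X$ with $\x_i=(\m+\mathbf u_*)/T$. The outcome of the test $(\x,i,0)$ determines $z_{i,\m}$. A uniformly chosen one of these $M$ tests satisfies the hypothesis of Lemma \ref{th:separate} with $p=\frac14$.
\end{proof}

\subsection{Uniform approximation by layered networks}\label{sec:layered}

Every function from $F_{d,n}$ can be uniformly $\epsilon$-approximated by a narrow network of length $\epsilon^{-d/(2n)}$ \cite{Siegel,Nagler}. So $O(k\epsilon^{-d/(2n)})$ weights suffice for a uniform layered approximation of \eqref{eq:map}. We show that here the factor $k$ is essentially necessary. The reason is that a thin layer obstructs uniform approximation but not approximation in measure, as is known from the study of minimal width \cite{PYLS}.

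\begin{theor}\label{th:layered}
There are $c,\epsilon_0>0$, depending only on $d,n$, with the following property. For all $k\ge1$ and $\epsilon\in(0,\epsilon_0)$ there are $f_1,\ldots,f_k\in F_{d,n}$ such that every layered network approximating \eqref{eq:map} with error $\epsilon$ in every output, on all of $[0,1]^{kd}$, has at least
$$c\,k\,\epsilon^{-d/(2n)}\ln^{-1/2}(k/\epsilon)$$
weights.
\end{theor}
\begin{proof}
Let $\epsilon_0\le\frac14$ and $T=\lfloor(c_1/(2\epsilon))^{1/n}\rfloor$. Consider the $2^M$ tuples
$$g_i^z(\mathbf u)=\tfrac12\big(u_1+f_i^z(\mathbf u)\big)\in F_{d,n}.$$
Suppose that each has a uniform layered approximation $\Phi^z$ with at most $W$ weights.

We claim that every hidden layer of $\Phi^z$ has at least $k$ units. Set $x_{i,l}=0$ for $l>1$, so that the input ranges over $[0,1]^k$. The boundary of this cube is a centrally symmetric sphere of dimension $k-1$. If a layer had fewer than $k$ units, the Borsuk--Ulam theorem would give two antipodal boundary points at which this layer takes the same value. Since the network is layered, the outputs would also agree at these points. But for some $i$ the coordinate $x_{i,1}$ equals 0 at one point and 1 at the other. The two values of $g_i^z$ then differ by $\frac12>2\epsilon$, a contradiction.

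Each unit has a bias, so $\Phi^z$ has at most $W/k$ non-input layers. For each pair $(i,\m)$, take a test $(\x,i,x_{i,1}/2)$ with $\x_i=(\m+\mathbf u_*)/T$. Its outcome determines $z_{i,\m}$. Thus all $2^M$ outcome vectors occur, and \eqref{eq:countL} gives
$$M\le c\,\frac{W^2}{k}\ln(2kMW).$$
If $W\le M$, the logarithm is $O(\ln(k/\epsilon))$, and the claim follows from $M=kT^d\ge ck\epsilon^{-d/n}$. If $W>M$, the claim is immediate.
\end{proof}

\section{Discussion}

\paragraph{Joint vs. separate approximation.} By Theorems \ref{th:upper}a) and \ref{th:lower}a), for Lebesgue measure and any $\delta\in(0,\frac1{10}]$ the worst-case number of weights is
$$\Theta\big(\sqrt k\,\epsilon^{-d/(2n)}+k\ln(1/\epsilon)\big).$$
The first term dominates until $k$ is of order $\epsilon^{-d/n}\ln^{-2}(1/\epsilon)$. In this range, placing optimal networks side by side loses a factor $\sqrt k$. Also in this range, Corollary \ref{th:additive} and, for fixed $D$ and sets as in Theorem \ref{th:lower}c), Theorem \ref{th:lowdim} give the optimal number of weights. For larger $k$, the cost per function depends on $d$ and $n$ only through a constant factor.

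\paragraph{Uniform approximation vs. approximation in measure.} For one function from $F_{d,n}$, removing the exceptional set changes the worst-case complexity only by a constant factor. For tuples and layered networks it changes the exponent. Take $k=\lceil\epsilon^{-d/n}\rceil$. By Theorem \ref{th:upper}c), $O(k\ln^2k)$ weights suffice for every $\delta>0$. By Theorem \ref{th:layered}, at least $ck^{3/2}\ln^{-1/2}k$ weights are needed on the whole cube.

\paragraph{Depth and precision.} Like the networks that attain the optimal rate for one function, our networks are very deep and use very long numbers. The weights holding the tables have $O(kb)$ binary digits. The results describe what the number of weights or units can and cannot limit, and make no claim about training or numerical stability.

\paragraph{Upper vs. lower complexity bounds.} Our bounds for the number of units differ by a factor of at most $O(\ln^{2/3}2k)$, and those for layered networks also differ by logarithms. One larger gap remains. For uniform approximation on the whole cube by networks with skip connections, we know only that the coefficient of $\epsilon^{-d/(2n)}$ is between $c\sqrt k$ and $O(k)$. In our construction, one argument near a rounding boundary can spoil all $k$ outputs, and Theorem \ref{th:lowdim} needs $kd+1$ copies to prevent this. The proof of Theorem \ref{th:layered} does not apply either, because skip connections can bypass a thin layer.

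\end{document}
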